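# Data-Driven Stochastic Safety under Finite Variance: Confidence Bands in Place of Parameter Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lavaei recently designed stochastic control barrier certificates for polynomial systems with a known dictionary and unknown coefficients, by enforcing the barrier inequality on every model that conforms to repeated input-state trajectories. The confidence $1-\beta_2$ of that design needs a fourth noise moment and a number of trajectories proportional to $1/\beta_2$. We obtain the same type of certificate for i.i.d. noise with only known bounds on its mean and covariance. The data may come from one trajectory or many, provided they pass a checkable excitation test. The set of models is replaced by a confidence band on one-step predictions. For $n$ states, $m$ inputs and degree $r$, and for sufficiently long and steadily excited records, the squared radius of the band has order $D\asymp(n+m)\ln(2r)+\ln(1/\beta_2)$, whatever the size of the dictionary. We then determine the sample complexity of safety certification for an explicit family with $l$ monomials, open-loop experiments and a large noise-to-signal ratio $\nu$. For $\beta_2\le1/20$, our design uses $O(l\nu D)$ samples, and every method needs this many. Methods that certify a parameter confidence ellipsoid need $\Omega(l^2\nu)$ samples, and Lavaei's conformity constraints need $\Omega(l^2n^2\nu^2/\beta_2)$.

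## I. Introduction

A safety controller computed from noisy measurements faces two risks. The process noise may push the closed loop into an unsafe region, and the measurements may have given a misleading picture of the dynamics. Barrier certificates bound the first risk. The second is usually handled by enclosing the unknown coefficients in a confidence set and certifying all of its members.

For nonlinear systems this can demand much more data than safety requires. A polynomial dictionary of degree $r$ in $n$ variables has of order $n^r$ entries, and a confidence ellipsoid must be correct in that many directions. The closed loop only evaluates the model on vectors of monomials, which form a set of dimension $O(n+m)$. This paper uses that fact to reduce the amount of data, and shows that the reduction is as large as possible on a benchmark family.

**Data-Driven Literature.** Under bounded disturbances, the matrix S-lemma [2] and Petersen's lemma [3] give convex designs that cover all data-consistent models; safety of polynomial systems is treated in [4]. Under Gaussian or sub-Gaussian noise, least-squares ellipsoids [5]–[8] play the same role, and [9] develops set-membership estimation beyond bounded noise. For heavy-tailed noise, [10] identifies linear systems from many trajectories under a fourth moment, and [11] does so from one trajectory under a moment of order above two.

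Our starting point is Lavaei's theorem [1, Theorem 2]. It uses $N$ trajectories with a common initial state and input sequence, bounds the empirical second moment of the noise at each time step, and applies the S-lemma. Its confidence comes from Chebyshev's inequality and is computed for Gaussian noise; other distributions need a known fourth-moment bound. It does not say how much data makes the design feasible.

**Core Contributions.** As in [1], we assume a known polynomial dictionary, measured states, and additive i.i.d. noise with known bounds on its mean and covariance.

1. Theorem 2 gives the certificate of [1] with no higher moment, no resets and no repeated inputs, for data that pass an excitation test. It also gives a shifted certificate whose risk bound tends to zero with the noise bounds.
2. Theorem 3 shows that steadily excited data, such as i.i.d. trajectories with bounded and nondegenerate regressors, recover every quadratic certificate that satisfies the model-based matrix inequality with a margin. Beyond a burn-in, the sample size is a noise-to-margin ratio times $D$. In particular, it is logarithmic in $1/\beta_2$.
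3. Theorem 4 shows, on an explicit family with open-loop experiments and a large noise-to-signal ratio, that this sample size is optimal up to a universal constant. For fixed degree and confidence, it is smaller by a factor of order $n^{r-1}$ than that of any design which certifies a confidence ellipsoid, even under Gaussian noise.

Several ingredients are borrowed. It is classical in statistics that a band over a low-dimensional set can be narrower than the band induced by an ellipsoid [12]. Huber regression and its linear expansion are developed in [13], [14] and, for dependent data, in [15]. That noise asymmetry biases only the intercept is also known [16]. Covering and Gaussian-width bounds for polynomial images appear in [17]; the version used here follows from Dudley's random separation argument [18] and Warren's theorem [19]. Our matrix inequality has the Petersen form of [3], and the general lower bound adapts the second-moment method used for spiked tensors [20]. The contribution is the resulting design theorem, its matching lower bound, and the separation from ellipsoidal designs.

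**Literature on (Control) Barrier Certificates.** The supermartingale bound behind stochastic barrier certificates is due to Kushner [21]. Data-driven constructions are surveyed in [22]. Recent work certifies known dynamics under an unknown noise law [23], and derives minimax rates for the expected risk of learned Lyapunov certificates [24]. Here both the coefficients and the noise law are unknown, and the guarantee holds from every initial state in a prescribed set.

**Organization.** Section II states the problem and Section III presents the design. Section IV discusses its scope, Section V treats the benchmark family, and Section VI concludes. Proofs are in the Appendix.

## II. Problem Description

### A. Notation

The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. We write $|x|_P=(x^\top Px)^{1/2}$ and $a_+=\max\{a,0\}$. Semicolons denote vertical stacking, and $*$ denotes a block determined by symmetry.

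### B. Preliminaries

We use the following form of Freedman's inequality [25]. Let $X_t$ be symmetric $d\times d$ martingale differences with $\lambda_{\max}(X_t)\le b$ and $\|\sum_t\mathbb E[X_t^2\mid\mathbb F_{t-1}]\|\le v$ almost surely. Then, for $y>0$,
$$
\mathbb P\Big\{\lambda_{\max}\Big(\sum_tX_t\Big)\ge y\Big\}\le d\exp\Big(-\frac{y^2/2}{v+by/3}\Big).\tag{1}
$$
We also use Warren's theorem [19]: $J\ge k$ real polynomials of degree at most $r$ in $k$ variables realize at most $(4erJ/k)^k$ sign vectors in $\{-1,1\}^J$.

### C. Stochastic Nonlinear Polynomial Systems

Consider
$$
\Upsilon:\quad x^+=A\mathcal F(x)+B\mathcal G(x)u+\varsigma,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{2}
$$
where $\mathcal F(x)=\mathcal J(x)x\in\mathbb R^l$, $\mathcal G(x)\in\mathbb R^{q\times m}$, and $A,B$ are unknown. Put $d=l+q+1$ and
$$
\Phi=[A\ \ B\ \ 0],\qquad \mathcal H(x,y,u)=[\mathcal J(x)y;\ \mathcal G(x)u;\ 0]\in\mathbb R^d .
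$$
Thus $x^+=\Phi\mathcal H(x,x,u)+\varsigma$. The last coordinate is reserved for an intercept.

**Assumption 1.** The matrices $\mathcal J,\mathcal G$ are known, and the entries of $\mathcal H$ are polynomials of degree at most $r\ge1$ in the $k=2n+m$ variables $(x,y,u)$. Redundant terms have been removed, so that the entries of $[\mathcal F(x);\mathcal G(x)u;1]$ are linearly independent. In particular, $d\le(r+1)^k$.

**Assumption 2.** The noise is i.i.d. Its mean $\mu$ and covariance $\Sigma$ satisfy $\mu\mu^\top\preceq\Gamma_\mu$ and $\Sigma\preceq\Gamma_\Sigma$ for known $\Gamma_\mu\succeq0$ and $\Gamma_\Sigma\succ0$.

A specification consists of an initial set $X_\eta$, an unsafe set $X_\delta$ and a horizon $\mathcal T$. A controller has *risk at most* $\beta_1$ if, from every initial state in $X_\eta$, the closed loop enters $X_\delta$ by time $\mathcal T$ with probability at most $\beta_1$.

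### D. Stochastic Control Barrier Certificates

**Definition 1 (S-CBC).** Let $X\subseteq\mathbb R^n$. A function $\mathcal B:\mathbb R^n\to[0,\infty)$ is a stochastic control barrier certificate (S-CBC) for a feedback $u(x)$, with levels $0\le\eta<\delta$ and constants $\kappa\in(0,1)$, $\psi\ge0$, if

- $\mathcal B\le\eta$ on $X_\eta$;
- $\mathcal B\ge\delta$ on $X_\delta$ and outside $X$;
- $\mathbb E[\mathcal B(x^+)\mid x]\le\kappa\mathcal B(x)+\psi$ for all $x\in X$.

The requirement outside $X$ is included because unbounded noise can leave any bounded region.

**Theorem 1 (Safety Guarantee [21], [1]).** A feedback with an S-CBC has risk at most
$$
\beta_1=\begin{cases}1-(1-\frac\eta\delta)(1-\frac\psi\delta)^{\mathcal T},&\psi\le(1-\kappa)\delta,\\[2pt] \frac\eta\delta\kappa^{\mathcal T}+\frac{\psi}{(1-\kappa)\delta}(1-\kappa^{\mathcal T}),&\text{otherwise.}\end{cases}
$$
In both cases $\beta_1\le(\eta+\psi\mathcal T)/\delta$.

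The drift inequality is needed only while $\mathcal B<\delta$. Indeed, let $b_t=\min\{\mathcal B(x(t))/\delta,1\}$, frozen once it equals $1$. The conditional mean of $1-b_{t+1}$ is at least $(1-\psi/\delta)(1-b_t)$ in the first case, and that of $b_{t+1}$ is at most $\kappa b_t+\psi/\delta$ in the second. Iterating gives the bounds.

> **Problem 1.** From input-state data, return an S-CBC, a controller and a risk bound $\beta_1$, or abstain. The probability of returning a false risk bound must be at most $\beta_2$. Determine how much data is needed to avoid abstaining.

## III. Data-Driven Design of S-CBC and Safety Controller

**Assumption 3.** The data are transitions $(x_t,u_t,x_t^+)$ of (2), $t=1,\dots,M$, with $M$ even and noises $\varsigma_t$. For some filtration $(\mathbb F_t)$, the pair $(x_t,u_t)$ is $\mathbb F_{t-1}$-measurable, while $\varsigma_t$ is $\mathbb F_t$-measurable and independent of $\mathbb F_{t-1}$.

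This covers one trajectory under arbitrary causal feedback. It also covers the experiment of [1], by listing its $N$ trajectories of length $T$ consecutively, with $M=NT$.

Fix in advance a Borel set $\mathcal D$ of state-input pairs, possibly the whole space, and define
$$
z_t=\mathbf 1\{(x_t,u_t)\in\mathcal D\}\,[\mathcal F(x_t);\mathcal G(x_t)u_t;1],\qquad W=\sum_{t\le M/2}z_tz_t^\top,\qquad V=\sum_{t>M/2}z_tz_t^\top .
$$
A bounded $\mathcal D$ makes the regressors bounded even under heavy-tailed noise. Given $\beta_2\in(0,1)$, set
$$
D=2k\ln(1024r)+\ln(1/\beta_2),\qquad \tau^2=160\,n\sqrt d .\tag{3}
$$
Let $\ell(w)=|w|^2/2$ for $|w|\le\tau$, and $\ell(w)=\tau|w|-\tau^2/2$ otherwise. Solve the convex problem
$$
\hat\Theta\in\arg\min_{\Theta\in\mathbb R^{n\times d}}\ \sum_{t>M/2}\ell\big(\Gamma_\Sigma^{-1/2}(x_t^+-\Theta z_t)\big).\tag{4}
$$
Let $\hat r_t=\Gamma_\Sigma^{-1/2}(x_t^+-\hat\Theta z_t)$, and let $V_{\rm in}$ be the sum of $z_tz_t^\top$ over those $t>M/2$ with $|\hat r_t|\le\tau/2$. When $W\succ0$, let $\epsilon\ge0$ be the smallest number with
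$$
(1-\epsilon)W\preceq V_{\rm in}\preceq V\preceq(1+\epsilon)W .
$$

**Definition 2 (Regular Data).** The data are *regular* if $W\succ0$, $\epsilon\le1/2$, and
$$
z_t^\top W^{-1}z_t\le\frac1{\tau^2D}\qquad\text{for all }t>M/2.\tag{5}
$$
Their *radius* is $R=7(1+2\epsilon\sqrt d)\sqrt D$.

Regularity and the radius are computed from the data. The first lemma explains why the leading term of $R$ does not involve $d$.

**Lemma 1 (Uniformity over a Polynomial Image).** Let $h:\mathbb R^k\to\mathbb R^{d'}$ be polynomial of degree at most $r$, with $d'$ arbitrary. Let $S$ be a random matrix such that, for all $b\in\mathbb R^{d'}$ and integers $j\ge1$,
$$
\mathbb P\big\{|Sb|>\tfrac{16}3j\sqrt D\,|b|\big\}\le5^ne^{-jD}.\tag{6}
$$
Then, with probability at least $1-\beta_2/11$, one has $|Sh(\theta)|\le7\sqrt D\,|h(\theta)|$ for all $\theta\in\mathbb R^k$.

**Lemma 2 (Confidence Band).** Under Assumptions 1–3, there is an event $\Omega_0$ of probability at least $1-\beta_2/2$ on which both of the following hold.

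(a) If the data are regular, then
$$
\big|\Gamma_\Sigma^{-1/2}(\hat\Theta-\Phi)\mathcal H(x,y,u)\big|\le R\,\big|W^{-1/2}\mathcal H(x,y,u)\big|\qquad\text{for all }x,y,u.\tag{7}
$$

(b) If $W\succ0$, (5) holds, and $\|W^{-1/2}VW^{-1/2}-I\|\le1/(8\sqrt d)$, then the data are regular and $R\le14\sqrt D$.

The band is all that the design needs. For $\bar P\succ0$ and a polynomial matrix $\bar{\mathcal K}(x)\in\mathbb R^{m\times n}$, write
$$
P=\bar P^{-1},\qquad Y(x)=[\mathcal J(x)\bar P;\ \mathcal G(x)\bar{\mathcal K}(x);\ 0],\qquad\Lambda(x)=Y(x)P .
$$

**Theorem 2 (Data-Driven Design of S-CBC).** Let Assumptions 1–3 hold. With probability at least $1-\beta_2$, the following implication holds simultaneously for all choices of the design variables.

Suppose the data are regular. Suppose $\bar P\succ0$, $\bar{\mathcal K}(x)$, $\alpha(x)\ge0$, $\lambda\in(0,1)$ and $0<\eta<\delta$ satisfy
$$
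X_\eta\subseteq\{x:x^\top Px\le\eta\},\qquad\{x:x^\top Px<\delta\}\subseteq X\setminus X_\delta,\tag{8}
$$
$$
\begin{bmatrix}\lambda^2\bar P-\alpha(x)\Gamma_\Sigma&\hat\Theta Y(x)&0\\ *&\bar P&R\,Y(x)^\top\\ *&*&\alpha(x)W\end{bmatrix}\succeq0\qquad\text{for all }x\in X.\tag{9}
$$
Then the controller $u=\bar{\mathcal K}(x)Px$ has the following certificates.

(a) For every $\rho>0$ with $\kappa=(1+\rho)\lambda^2<1$, the function $x^\top Px$ is an S-CBC with levels $\eta,\delta$ and
$$
\psi=(1+\rho^{-1})\operatorname{Tr}(P\Gamma_\mu)+\operatorname{Tr}(P\Gamma_\Sigma).
$$

(b) For every $c$ with $\lambda_{\max}(P\Gamma_\mu)^{1/2}/(1-\lambda)\le c<\sqrt\delta$, the function $(|x|_P-c)_+^2$ is an S-CBC with levels $(\sqrt\eta-c)_+^2$ and $(\sqrt\delta-c)^2$, and with $\kappa=\lambda^2$, $\psi=\operatorname{Tr}(P\Gamma_\Sigma)$.

Part (a) is the conclusion of [1, Theorem 2]. Its risk bound is never below $\eta/\delta$, however small the noise. If $c=\sqrt\eta$ is admissible in part (b), the risk is at most $\mathcal T\operatorname{Tr}(P\Gamma_\Sigma)/(\sqrt\delta-\sqrt\eta)^2$.

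**Remark 1 (Convexity).** Suppose $X_\eta\subseteq\{z_\eta w:|w|\le1\}$ for a matrix $z_\eta$, and $\{x:c_i^\top x<1\ \forall i\}\subseteq X\setminus X_\delta$. Then (8) follows from $\bar P\succeq\eta^{-1}z_\eta z_\eta^\top$ and $c_i^\top\bar Pc_i\le\delta^{-1}$. For fixed $\lambda$, condition (9) is linear in $(\bar P,\bar{\mathcal K},\alpha)$. The design can therefore be posed as a sum-of-squares (SOS) program, with one uncertainty multiplier where [1] has $T$.

**Remark 2 (On the Unsafe-Set Condition).** As printed, [1, Theorem 2] requires $0\prec\bar P\preceq\bar\delta z_\delta z_\delta^\top\preceq\bar\delta xx^\top$ for $x\in X_\delta$. Since $xx^\top$ has rank at most one, this cannot hold for $n\ge2$ and $X_\delta\ne\emptyset$. All comparisons here are with the repaired version that uses (8).

The next theorem says when the design succeeds.

**Theorem 3 (Sample Size).** Let Assumptions 1–3 hold. Fix $\bar P\succ0$, $\bar{\mathcal K}$ and $0<\gamma\le\lambda<1$ such that the true system satisfies
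$$
\|P^{1/2}\Phi\Lambda(x)P^{-1/2}\|\le\lambda-\gamma\qquad\text{for all }x\in X.\tag{10}
$$
Let $\bar V\succ0$ be deterministic, with $z_t^\top\bar V^{-1}z_t\le L$ almost surely for all $t$. Let $\beta_{\rm ex}$ be the probability that $W$ or $V$ fails to lie between the matrices $(1\pm\frac1{20\sqrt d})\frac M2\bar V$. Put
$$
\sigma^2=\lambda_{\max}(P\Gamma_\Sigma),\qquad\chi=\sup_{x\in X}\|\bar V^{-1/2}\Lambda(x)P^{-1/2}\|^2 .
$$

(a) If
$$
M\ge2000\,D\,\max\Big\{\frac{\sigma^2\chi}{\gamma^2},\ nL\sqrt d\Big\},\tag{11}
$$
then, with probability at least $1-\beta_2/2-\beta_{\rm ex}$, the data are regular and (9) holds strictly with a constant $\alpha$.

(b) Suppose the data consist of an even number of i.i.d. trajectories of length $T$, and $\bar V=\frac1T\mathbb E\sum_{t\le T}z_tz_t^\top$. If $M\ge2000\,D\,dTL$, then $\beta_{\rm ex}\le\beta_2/2$.

Without the margin, (10) is the model-based inequality that [1] enforces, with $\lambda^2=\kappa/(1+\rho)$. If $X$ is described by finitely many polynomial inequalities, one of which defines a ball, then strictness in (9) guarantees an SOS representation of some degree [26].

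**Algorithm 1.**

1. Collect the data, compute $D$ and $\tau$, and solve (4).
2. Abstain if the data are not regular. Otherwise compute $R$.
3. Choose $\lambda$ and solve (8)–(9). Abstain if no solution is found.
4. Return the controller, a certificate from Theorem 2, and its risk bound from Theorem 1.

## IV. Discussion

**Bands vs. Parameter Sets.** Inequality (9) is the usual robust condition for the matrix ellipsoid $\|\Gamma_\Sigma^{-1/2}(\Theta-\hat\Theta)W^{1/2}\|\le R$. However, no member of this ellipsoid need have the true coefficients $A,B$. By (7), at each state-input pair some member makes the same prediction as the true system. That member may vary with the state, which is harmless because the drift inequality is pointwise.

**Single Trajectories.** Theorem 2 needs no stationarity or mixing. The first half of the record fixes the normalization, and any mismatch with the second half is measured by $\epsilon$ and paid for in $R$. If the time averages of $z_tz_t^\top$ converge in probability to $\bar V$, then $\beta_{\rm ex}\to0$ in Theorem 3.

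**Beyond Polynomials.** Suppose $\mathcal H$ is polynomial in $(x,y,u)$ and in $k'$ further known functions, such as $\sin x_i$. Its range then lies in a polynomial image, so Theorems 2 and 3 hold with the same proofs and $k=2n+m+k'$.

**Limitations.** The constants are not optimized. Short records can fail the regularity test, whereas the constraints of [1] can always be written down when a fourth-moment bound is known. The burn-in terms in Theorem 3 are not claimed to be optimal. The gain over ellipsoids concerns large dictionaries and the regime in which $\sigma^2\chi/\gamma^2$ dominates, that is, small margins or weak excitation. As in [1], the certificates have ellipsoidal level sets and input constraints are not imposed.

## V. Benchmark Results

This section compares the methods analytically; no simulations are reported. Fix $m\ge3$, $r\ge2$ and $n=m+1$, and write $x=[\bar x;x_n]$. Let $\mathcal P$ be the space of homogeneous polynomials of degree $r$ on $\mathbb R^m$. Its dimension is $l=\binom{m+r-1}{r}$. Put $\|p\|_\infty=\max_{|v|=1}|p(v)|$, and for $p\in\mathcal P$ consider
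$$
\Upsilon_p:\qquad\bar x^+=u,\qquad x_n^+=p(\bar x)+\varsigma_n,\qquad\varsigma_n\sim\mathcal N(0,\sigma^2).
$$
Here $\mathcal F$ lists the $l$ monomials, $\mathcal J=r^{-1}\partial\mathcal F/\partial x$, $\mathcal G=I$, $\Gamma_\mu=0$ and $\Gamma_\Sigma=\sigma^2I$. Take
$$
X_\eta=\{|x|\le1\},\qquad X_\delta=\{|x|\ge1+1/r\},\qquad X=\{|x|\le1+1/r\},
$$
and let $\mathcal T\ge1$ and $\sigma>0$ satisfy $\mathcal Tnr^2\sigma^2\le1/4$. Call a controller *safe* if its risk is at most $1/4$.

An *experiment* consists of $N$ runs of length $T$ from the origin, with deterministic inputs of norm at most $s$. It yields $M=NT$ samples. Its noise-to-signal ratio is $\nu=\sigma^2/s^{2r}$.

**Definition 3 (Procedures).** A procedure, possibly randomized, maps the data to a controller or abstains. It is *reliable* if

- for every $p$, it returns an unsafe controller with probability at most $\beta_2$;
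- whenever $\|p\|_\infty\le1/6$, it abstains with probability at most $\beta_2$.

It *certifies* a data-dependent set $\mathcal E\subseteq\mathcal P$ if any controller it returns is safe for all $\Upsilon_{p'}$ with $p'\in\mathcal E$. We single out two kinds of procedure.

- An *ellipsoidal* procedure certifies an ellipsoid, possibly flat or empty, that contains the true $p$ with probability at least $1-\beta_2$ for every $p$. Its center and shape may depend arbitrarily on the data.
- A *conformity-based* procedure uses the same inputs in all runs and certifies the set used in [1]. This set consists of the models whose residuals have, at each of the $T$ time steps, empirical second moment at most $(\sigma^2+\varepsilon)I$. Here $\varepsilon^2=Tn(n+1)\sigma^4/(N\beta_2)$, as prescribed by [1, Lemma 1 and Theorem 2].

Designs based on a matrix confidence set $(\Theta-\Theta_0)Q(\Theta-\Theta_0)^\top\preceq Q'$ with $Q\succ0$ are ellipsoidal. By a Schur complement, fixing all coefficients other than those of $p$ leaves an ellipsoid.

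**Theorem 4 (Optimality and Separation).** There are universal constants $c_0,C_0>0$ such that the following hold for the family above and $\beta_2\le1/20$.

(a) If $\nu\ge\nu_0$, where $\nu_0$ depends only on $m$ and $r$, then Theorem 2 yields a reliable procedure for an experiment with $M\le C_0\,l\nu D$ and the same inputs in all runs.

(b) Every reliable procedure, for any experiment, has $M\ge c_0\,l\nu D$.

(c) Every reliable ellipsoidal procedure, for any experiment, has $M\ge c_0\,l^2\nu$.

(d) If $\nu\ge4$, every reliable conformity-based procedure has $M\ge l^2n^2\nu^2/(64\beta_2)$.

For fixed $r$ we have $l\asymp n^r$, and for large $\nu$ the bounds read as follows.

| Method | Number of samples |
|---|---|
| Conformity constraints of [1] | $\Omega(n^{2r+2}\nu^2/\beta_2)$ |
| Any confidence ellipsoid | $\Omega(n^{2r}\nu)$ |
| Theorem 2 | $O(n^r(n+\ln(1/\beta_2))\,\nu)$ |
| Any procedure | $\Omega(n^r(n+\ln(1/\beta_2))\,\nu)$ |

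The proof of (a) shows that $\sigma^2\chi/\gamma^2=O(l\nu)$. Hence the factor $D$ in (11) has the right order on this family jointly in the dimension, the degree and the confidence. The safe controller here is simply $u=0$, so the lower bounds measure the cost of certifying it. They do not cover adaptively chosen inputs.

## VI. Conclusion

A confidence band on one-step predictions suffices for data-driven stochastic barrier design. For regular data, such a band is available under i.i.d. noise with bounds on two moments. On the benchmark family, with open-loop experiments and a large noise-to-signal ratio, it attains the optimal order of samples, which confidence ellipsoids miss for large dictionaries. The optimal burn-in and the effect of adaptive experiments remain open.

## References

[1] A. Lavaei, "Data-driven stochastic control: Foundations and guarantees," arXiv:2507.23280.

[2] H. J. van Waarde, M. K. Camlibel, M. Mesbahi, "From noisy data to feedback controllers: Non-conservative design via a matrix S-lemma," arXiv:2006.00870.

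[3] A. Bisoffi, C. De Persis, P. Tesi, "Data-driven control via Petersen's lemma," arXiv:2109.12175.

[4] A. Luppi, A. Bisoffi, C. De Persis, P. Tesi, "Data-driven design of safe control for polynomial systems," arXiv:2112.12664.

[5] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[6] J. Umenberger, M. Ferizbegovic, T. B. Schön, H. Hjalmarsson, "Robust exploration in linear quadratic reinforcement learning," *NeurIPS*, 2019.

[7] T. Martin, T. B. Schön, F. Allgöwer, "Gaussian inference for data-driven state-feedback design of nonlinear systems," arXiv:2211.05639.

[8] L. Simpson, K. Baumgärtner, J. Köhler, M. Diehl, "Finite-sample bounds for multi-output system identification," arXiv:2603.19073.

[9] F. Brändle, N. Chatzikiriakos, A. Iannelli, F. Allgöwer, "Beyond bounded noise: Stochastic set-membership estimation for nonlinear systems," arXiv:2604.00561.

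[10] V. Kanakeri, A. Mitra, "Outlier-robust linear system identification under heavy-tailed noise," arXiv:2501.00421.

[11] X. Yang, S. Shin, "Learning linear systems under heavy-tailed noise: A non-asymptotic analysis from a single trajectory," arXiv:2610.00637.

[12] J. Sun, C. R. Loader, "Simultaneous confidence bands for linear regression and smoothing," *Ann. Statist.*, 1994.

[13] P. J. Huber, "Robust regression: Asymptotics, conjectures and Monte Carlo," *Ann. Statist.*, 1973.

[14] Q. Sun, W.-X. Zhou, J. Fan, "Adaptive Huber regression," *J. Amer. Statist. Assoc.*, 2020.

[15] T. Luo, Z. Zhou, "Simultaneous inference for nonlinear time series, a sieve M-regression approach," arXiv:2605.02253.

[16] R. J. Carroll, A. H. Welsh, "A note on asymmetry and robustness in linear regression," *Amer. Statist.*, 1988.

[17] Y. Zhang, J. Kileel, "Covering number of real algebraic varieties and beyond: Improved bounds and applications," arXiv:2311.05116; "Norming sets for tensor and polynomial sketching," arXiv:2506.05174.

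[18] R. M. Dudley, "Central limit theorems for empirical measures," *Ann. Probab.*, 1978.

[19] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, 1968.

[20] A. Perry, A. S. Wein, A. S. Bandeira, "Statistical limits of spiked tensor models," *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.

[21] H. J. Kushner, *Stochastic Stability and Control*, Academic Press, 1967.

[22] B. Samari, A. Abate, A. Girard, M. Zamani, A. Nejati, A. Lavaei, "Data-driven formal methods for complex dynamical systems: A survey," arXiv:2607.27908.

[23] T. Wu, C.-H. L. Ong, B. Xue, "PAC infinite-time safety guarantees for stochastic systems with unknown probabilistic distributions," arXiv:2611.28676.

[24] A. Koochakzadeh, J. G. Makin, "Sharp sample complexity for Lyapunov-based control of unknown systems," arXiv:2612.00518.

[25] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, 2011.

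[26] C. W. Scherer, C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Math. Program.*, 2006.

[27] F. Dai, Y. Xu, *Approximation Theory and Harmonic Analysis on Spheres and Balls*, Springer, 2013.

[28] *NIST Digital Library of Mathematical Functions*, §§18.9–18.10.

[29] O. D. Kellogg, "On bounded polynomials in several variables," *Math. Z.*, 1928.

[30] P. D. Seymour, T. Zaslavsky, "Averaging sets: A generalization of mean values and spherical designs," *Adv. Math.*, 1984.

[31] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

## Appendix: Proof of Statements

### Proof of Lemma 1

Let $\mathcal S=\{h(\theta)/|h(\theta)|:h(\theta)\ne0\}$. We first show that if $K$ points of $\mathcal S$ have pairwise distances at least $\varepsilon\in(0,1]$, then
$$
K\le(64r/\varepsilon)^{2k}.\tag{12}
$$
We may assume $y=K^{1/k}\ge e$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\varepsilon/\pi$. By a union bound, some $J=\lceil(2\pi/\varepsilon)\ln K\rceil\ge k$ hyperplanes avoid all the points and separate all pairs. Composing their linear forms with $h$ gives $J$ polynomials with at least $K$ sign vectors. Warren's theorem and $\ln y\le2\sqrt y/e$ give
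$$
y\le\frac{4erJ}k\le4e(2\pi+1)\frac r\varepsilon\ln y\le\frac{64r}\varepsilon\sqrt y,
$$
which proves (12).

Let $\mathcal N_0=\{0\}$. For $j\ge1$, let $\mathcal N_j$ be a maximal $8^{-j}$-separated subset of $\mathcal S$, so that $|\mathcal N_j|\le(512r)^{2kj}$. Assign to each $b\in\mathcal N_j$ a parent $b'\in\mathcal N_{j-1}$ with $|b-b'|\le8^{1-j}$, and apply (6) to each $b-b'$ at level $j$. Since $4^k\ge12\cdot5^n$, the total failure probability is at most
$$
\sum_{j\ge1}5^n(512r)^{2kj}e^{-jD}\le\sum_{j\ge1}(\beta_2/12)^j\le\beta_2/11 .
$$
Outside this event, summing along parents shows that every net point satisfies
$$
|Sb|\le\tfrac{16}3\sqrt D\sum_{j\ge1}j\,8^{1-j}=\tfrac{16}{3}\cdot\tfrac{64}{49}\sqrt D\le7\sqrt D .
$$
The net points are dense in $\mathcal S$, which completes the proof. ∎

### Proof of Lemma 2

Multiplying $x_t^+$, the coefficients and the noise by $\Gamma_\Sigma^{-1/2}$, we may assume $\Gamma_\Sigma=I$. The gradient $\varphi=\nabla\ell$ is the projection onto the ball of radius $\tau$.

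**Centering.** Let $f(b)=\mathbb E\,\ell(\varsigma-\mu-b)$. For a unit vector $a$, put $w=\varsigma-\mu-a/2$. Since $(1-\tau/|w|)_+\le|w|/(4\tau)$, the Cauchy–Schwarz inequality gives
$$
a^\top\nabla f(a/2)=\tfrac12+\mathbb E\,a^\top(w-\varphi(w))\ge\tfrac12-\frac{\mathbb E[|a^\top w||w|]}{4\tau}\ge\tfrac12-\frac{\sqrt{\frac54(n+\frac14)}}{4\tau}>0 .
$$
So $f$ attains its minimum over $|b|\le1/2$ at an interior point $b_*$. With $\xi_t=\varsigma_t-\mu-b_*$, we have
$$
\mathbb E\varphi(\xi_t)=0,\qquad\mathbb E\varphi(\xi_t)\varphi(\xi_t)^\top\preceq\mathbb E\xi_t\xi_t^\top\preceq\tfrac54I .
$$
Put $\Theta_*=[A\ \ B\ \ \mu+b_*]$. Then $x_t^+=\Theta_*z_t+\xi_t$ whenever $z_t\ne0$, and $\Theta_*\mathcal H=\Phi\mathcal H$.

**The event $\Omega_0$.** Condition on $\mathbb F_{M/2}$. If $W$ is singular there is nothing to prove. Otherwise, for $t>M/2$, set $w_t=W^{-1/2}z_t$ as long as (5) has held up to and including time $t$ and $\sum_{M/2<i\le t}z_iz_i^\top\preceq\frac32W$. From the first violation on, set $w_t=0$. The $w_t$ are predictable and satisfy
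$$
|w_t|\le\frac1{\tau\sqrt D},\qquad\sum_tw_tw_t^\top\preceq\tfrac32I .
$$
Under the hypotheses of either (a) or (b), no violation occurs. All sums below run over $t>M/2$ with $w_t\ne0$.

Let $S=\sum_t\varphi(\xi_t)w_t^\top$. For unit vectors $a,b$, the martingale $a^\top Sb$ has increments at most $1/\sqrt D$ and total conditional variance at most $2$. By (1),
$$
\mathbb P\{a^\top Sb\ge\tfrac83j\sqrt D\}\le\exp\Big(-\frac{32j^2D}{18+8j}\Big)\le e^{-jD}.
$$
The unit sphere of $\mathbb R^n$ has a $1/2$-net with at most $5^n$ points, and $|Sb|$ is at most twice the maximum of $a^\top Sb$ over this net. Hence (6) holds. Apply Lemma 1 to $h=W^{-1/2}\mathcal H$, and apply (6) with $j=1$ to the $d$ coordinate vectors. Except with probability $\beta_2/11+d5^ne^{-D}$,
$$
|Sh|\le7\sqrt D\,|h|\ \text{ on the range of }W^{-1/2}\mathcal H,\qquad\|S\|_F\le7\sqrt{dD}.\tag{13}
$$

Put $\epsilon_0=1/(8\sqrt d)$. Markov's inequality gives $p_0:=\mathbb P\{|\xi_t|>\tau/4\}\le20n/\tau^2=\epsilon_0$. Apply (1) to $(\mathbf 1\{|\xi_t|>\tau/4\}-p_0)w_tw_t^\top$, with $b=1/(\tau^2D)$, $v=\frac32\epsilon_0b$ and $y=\epsilon_0$. The exponent is $3\epsilon_0/(11b)\ge D$. Thus, except with probability $de^{-D}$,
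$$
\sum_{|\xi_t|>\tau/4}w_tw_t^\top\preceq\tfrac52\epsilon_0I.\tag{14}
$$
Let $\Omega_0$ be the event that $W$ is singular or that (13) and (14) hold. Since $d5^ne^{-D}\le\beta_2/12$, we have $\mathbb P(\Omega_0)\ge1-\beta_2/2$. The rest of the proof is deterministic.

**Localization.** For vectors $a_t$, define
$$
G(E)=\sum_t[\varphi(a_t+Ew_t)-\varphi(a_t)]w_t^\top .
$$
We claim that
$$
\sum_{|a_t|\le\tau/2}w_tw_t^\top\succeq\tfrac12I\ \text{ and }\ \|G(E)\|_F\le7\sqrt{dD}\quad\Longrightarrow\quad\|E\|_F\le14\sqrt{dD}.\tag{15}
$$
For $E\ne0$, let $R_0=\tau^2\sqrt D/2$ and $\vartheta=\min\{1,R_0/\|E\|_F\}$. Then $|\vartheta Ew_t|\le\tau/2$. The map $\varphi$ is monotone and equals the identity on the ball of radius $\tau$, so
$$
\langle G(E),E\rangle\ge\langle G(\vartheta E),E\rangle\ge\tfrac\vartheta2\|E\|_F^2 .
$$
Therefore $\min\{\|E\|_F,R_0\}\le14\sqrt{dD}$. Since $R_0=80n\sqrt{dD}$, the claim follows.

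**Part (a).** Let $\Delta=(\hat\Theta-\Theta_*)W^{1/2}$, so that $\xi_t=\hat r_t+\Delta w_t$. Optimality in (4) gives $\sum_t\varphi(\hat r_t)w_t^\top=0$. With $a_t=\hat r_t$ we therefore have $G(\Delta)=S$. Regularity and (15) give $\|\Delta\|_F\le14\sqrt{dD}$.

Integrating the Hessian of $\ell$ along the segment from $\hat r_t$ to $\xi_t$ gives $\varphi(\xi_t)-\varphi(\hat r_t)=Q_t\Delta w_t$, with $0\preceq Q_t\preceq I$. Since $|\Delta w_t|\le14\sqrt d/\tau\le\tau/4$, we may take $Q_t=I$ whenever $|\hat r_t|\le\tau/2$.

The linear map $E\mapsto\sum_tQ_tEw_tw_t^\top$ is self-adjoint for the Frobenius inner product, with quadratic form $\sum_t(Ew_t)^\top Q_t(Ew_t)$. By the definition of $\epsilon$, its spectrum lies in $[1-\epsilon,1+\epsilon]$. It sends $\Delta$ to $S$, so
$$
\|\Delta-S\|_F\le\epsilon\|\Delta\|_F\le14\epsilon\sqrt{dD}.
$$
Together with (13), this proves (7).

**Part (b).** By (14) and the hypothesis,
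$$
\sum_{|\xi_t|\le\tau/4}w_tw_t^\top\succeq(1-4\epsilon_0)I\succeq\tfrac12I .
$$
With $a_t=\xi_t$ we have $G(-\Delta)=-S$, so (15) again gives $|\Delta w_t|\le\tau/4$. Hence $|\xi_t|\le\tau/4$ implies $|\hat r_t|\le\tau/2$, and $V_{\rm in}\succeq(1-4\epsilon_0)W$. Thus $\epsilon\le1/(2\sqrt d)$, the data are regular, and $R\le14\sqrt D$. ∎

### Proof of Theorem 2

Work on $\Omega_0$.

**Contraction.** Fix $x\in X$, let $u=\bar{\mathcal K}(x)Px$, and put $h=Y(x)Px=\mathcal H(x,x,u)$. Given $v\in\mathbb R^n$, choose $w$ with $|w|_W=|v|_{\Gamma_\Sigma}$ and $w^\top h=|v|_{\Gamma_\Sigma}|h|_{W^{-1}}$. Evaluate the quadratic form of (9) at $[v;-Px;w]$. The terms containing $\alpha(x)$ cancel, leaving
$$
2v^\top\hat\Theta h+2R\,|v|_{\Gamma_\Sigma}|h|_{W^{-1}}\le\lambda^2v^\top\bar Pv+|x|_P^2 .
$$
By (7), the left side is at least $2v^\top\Phi h$. Taking $v=\lambda^{-2}P\Phi h$ gives
$$
|\Phi h|_P\le\lambda|x|_P .
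$$
Write $y=\Phi h+\mu$ for the conditional mean of $x^+$.

**Part (a).** By Young's inequality,
$$
\mathbb E|x^+|_P^2=|y|_P^2+\operatorname{Tr}(P\Sigma)\le(1+\rho)\lambda^2|x|_P^2+(1+\rho^{-1})|\mu|_P^2+\operatorname{Tr}(P\Sigma).
$$
Assumption 2 bounds the last two terms by $\psi$.

**Part (b).** The function $\mathcal B(x)=(|x|_P-c)_+^2$ is the squared $P$-distance to $\{|x|_P\le c\}$. If $y_0$ is the point of that set nearest to $y$, then
$$
\mathbb E\mathcal B(x^+)\le\mathbb E|x^+-y_0|_P^2=\mathcal B(y)+\operatorname{Tr}(P\Sigma).
$$
Since $|\mu|_P\le(1-\lambda)c$, we have $|y|_P-c\le\lambda(|x|_P-c)$. Hence $\mathcal B(y)\le\lambda^2\mathcal B(x)$.

In both parts the level conditions follow from (8). ∎

### Proof of Theorem 3

**Part (a).** Work on $\Omega_0$, and suppose that $W$ and $V$ lie between the stated multiples of $\bar V$. Then $W\succeq0.475M\bar V$ and $\|W^{-1/2}VW^{-1/2}-I\|\le1/(8\sqrt d)$. The second term of (11) gives (5). By Lemma 2(b), the data are regular and $R\le14\sqrt D$.

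Since $4\cdot196/0.475<2000$, the first term of (11) provides a number $\omega>0$ with
$$
R\,\|W^{-1/2}\Lambda(x)P^{-1/2}\|\le\omega\ \text{ on }X,\qquad2\sigma\omega<\gamma .
$$
Every vector $\Lambda(x)y$ lies in the range of $\mathcal H$. Hence (7) and (10) give
$$
\|P^{1/2}\hat\Theta\Lambda(x)P^{-1/2}\|\le a:=\lambda-\gamma+\sigma\omega<\lambda-\sigma\omega .
$$
Take $\alpha=\lambda\omega/\sigma$. The quadratic form of (9) at $[P^{1/2}v;P^{1/2}y;W^{-1/2}w]$ is at least
$$
(\lambda^2-\alpha\sigma^2)|v|^2-2a|v||y|+\Big(1-\frac{\omega^2}\alpha\Big)|y|^2+\alpha\Big(|w|-\frac\omega\alpha|y|\Big)^2 .
$$
The numbers $\lambda^2-\alpha\sigma^2$ and $1-\omega^2/\alpha$ are positive, and their product is $(\lambda-\sigma\omega)^2>a^2$. So the form is positive definite.

**Part (b).** Let $G_i$ be the sum of $\bar V^{-1/2}z_tz_t^\top\bar V^{-1/2}$ over trajectory $i$. Then $0\preceq G_i\preceq TL\,I$, $\mathbb EG_i=TI$ and $\mathbb EG_i^2\preceq T^2L\,I$. Apply (1) to $\pm(G_i-TI)$ in each half of the data, with $b=TL$, $v=MTL/2$ and $y=M/(40\sqrt d)$. This gives
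$$
\beta_{\rm ex}\le4d\exp\Big(-\frac M{2000\,dTL}\Big)\le4de^{-D}\le\beta_2/2 .\qquad∎
$$

### Proof of Theorem 4

**Preliminary facts.** Equip $\mathcal P$ with the $L^2$ inner product of the uniform probability measure on the unit sphere, with norm $\|\cdot\|_2$. For unit $v$, define $Z_v\in\mathcal P$ by $\langle Z_v,p\rangle=p(v)$. For uniform $v$ we have $\mathbb E[Z_v\otimes Z_v]=I$. Rotation invariance then gives $\|Z_v\|_2^2=l$, and so $\|p\|_\infty^2\le l\|p\|_2^2$.

Summing the zonal harmonics of degrees $r,r-2,\dots$ gives $\langle Z_v,Z_{v'}\rangle=C_r^{(m/2)}(v^\top v')$, a Gegenbauer polynomial [27], [28]. Its Laplace integral representation [28] reads
$$
\langle Z_v,Z_{v'}\rangle=l\;\mathbb E_\omega\big(\zeta+\mathrm i\,\omega\sqrt{1-\zeta^2}\big)^r,\qquad\zeta=v^\top v',\tag{16}
$$
where $\omega\in[-1,1]$ has density proportional to $(1-\omega^2)^{(m-2)/2}$.

If $\|p\|_\infty\ge2$, no controller is safe. Indeed, starting from $[v;0]$ with $|p(v)|\ge2$, the next state lies in $X_\delta$ with probability at least $1/2$, whatever the input.

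The data are equivalent to observations of $p(\bar x_t)$ in independent $\mathcal N(0,\sigma^2)$ noise, at $M$ deterministic points with $|\bar x_t|\le s$. Define the information operator $\mathcal I$ by
$$
\langle p,\mathcal Ip'\rangle=\sigma^{-2}\sum_tp(\bar x_t)p'(\bar x_t).
$$
With $\iota=M/\nu$, homogeneity gives $\operatorname{Tr}\mathcal I\le l\iota$.

**Part (a).** By [30], there are unit vectors $v_1,\dots,v_J$ whose average integrates exactly all polynomials of degree at most $2r$ on the sphere. Apply the inputs $sv_1,0,0,sv_2,0,0,\dots$, with $T=3J$ and $N$ even, and let $\mathcal D$ be the whole space.

The regressors are deterministic. Let $\bar V$ be the average of $z_tz_t^\top$ over one run. At a coefficient vector $(p,g,c)\in\mathcal P\times\mathbb R^m\times\mathbb R$, its quadratic form is
$$
\frac1{3J}\sum_{i=1}^J\big[(sg^\top v_i+c)^2+(s^rp(v_i)+c)^2+c^2\big]\ge\frac{s^{2r}}6\|p\|_2^2 .
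$$
The form vanishes only at zero, so $\bar V\succ0$. Also $\beta_{\rm ex}=0$, and we may take $L=T$.

Choose $\bar P=I$, $\bar{\mathcal K}=0$, $\lambda=3/4$, $\eta=1$ and $\delta=(1+1/r)^2$, so that (8) holds. The procedure returns $u=0$ if the data are regular and (9) holds for some constant $\alpha$. Theorem 2(b), with shift $1$, then bounds the risk by $\mathcal Tnr^2\sigma^2\le1/4$ with confidence $1-\beta_2$. This is the first requirement of reliability.

Kellogg's inequality [29] states that $|\nabla p(\bar x)|\le r\|p\|_\infty|\bar x|^{r-1}$. Thus $|\nabla p|/r\le e\|p\|_\infty$ on $X$ for every $p\in\mathcal P$. This has two consequences. First, (10) holds with $\gamma=1/4$ when $\|p\|_\infty\le1/6$. Second, since $\Lambda(x)^\top$ maps $(p,g,c)$ to $[\nabla p(\bar x)/r;0]$, we have $\chi\le6e^2ls^{-2r}$. Hence
$$
\sigma^2\chi/\gamma^2\le96e^2\,l\nu .
$$
For $\nu\ge\nu_0(m,r)$, this bound exceeds $nT\sqrt d$. Theorem 3(a) then gives the second requirement with $M\le C_0l\nu D$.

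**Part (b).** Let $\Pi$ project onto the eigenspaces of $\mathcal I$ with eigenvalues at most $2\iota$. Its rank is at least $l/2$. Define $p_v=8\Pi Z_v/l$. For uniform $v$, the number $p_v(v)=8\|\Pi Z_v\|_2^2/l$ lies in $[0,8]$ and has mean at least $4$. So $p_v(v)\ge2$ with probability at least $1/3$.

Let $\mathbb P_0$ be the law of the data for $p=0$, and let $\mathbb Q$ be the mixture over $v$ of the laws for $p_v$. A reliable procedure abstains with probability at most $\beta_2$ under $\mathbb P_0$, and at least $(1-\beta_2)/3$ under $\mathbb Q$. By the Cauchy–Schwarz inequality and $\beta_2\le1/20$,
$$
\mathbb E_0\Big(\frac{d\mathbb Q}{d\mathbb P_0}\Big)^2\ge\frac{(1-\beta_2)^2}{9\beta_2}>2.\tag{17}
$$
For Gaussian observations, the left side equals $\mathbb E\exp\langle Z_v,\mathcal AZ_{v'}\rangle$, where $v,v'$ are independent and $\mathcal A=64\,\Pi\mathcal I\Pi/l^2$. Put $a=128\iota/l$, so that $\|\mathcal A\|\le a/l$. For each $j$, with $U_j=\mathbb EZ_v^{\otimes j}$,
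$$
\mathbb E\langle Z_v,\mathcal AZ_{v'}\rangle^j=\langle U_j,\mathcal A^{\otimes j}U_j\rangle\le(a/l)^j\langle U_j,U_j\rangle=(a/l)^j\,\mathbb E\langle Z_v,Z_{v'}\rangle^j .
$$
Sum the exponential series, and use (16) and Jensen's inequality. The left side of (17) is then at most $\mathbb E\exp(a\,\Xi^{r/2})$, where
$$
1-\Xi=(1-\zeta^2)(1-\omega^2).
$$
The two factors are independent, with laws $\mathrm{Beta}(\frac{m-1}2,\frac12)$ and $\mathrm{Beta}(\frac m2,\frac12)$. Comparing moments shows that their product is $\mathrm{Beta}(\frac{m-1}2,1)$.

Let $H=\sum_{i=1}^{\lfloor r/2\rfloor}1/i\ge\frac12\ln r$. Then
$$
H\,\Xi^{r/2}\le\sum_{i\ge1}\Xi^i/i=-\ln(1-\Xi).
$$
If $a\le(m-1)H/4$, it follows that
$$
\mathbb E\exp(a\,\Xi^{r/2})\le\mathbb E(1-\Xi)^{-a/H}=\Big(1-\frac{2a}{(m-1)H}\Big)^{-1}\le2,
$$
contradicting (17). Hence $a\ge(m-1)\ln(r)/8$.

Next fix $v$ with $p_v(v)\ge2$. The relative entropy between the data laws for $0$ and $p_v$ is $\frac12\langle Z_v,\mathcal AZ_v\rangle\le a/2$. By the Bretagnolle–Huber inequality [31], the two error probabilities of any test between these laws sum to at least $\frac12e^{-a/2}$. So $2\beta_2\ge\frac12e^{-a/2}$, which gives $a\ge\ln(1/\beta_2)$.

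Since $k=3m+2$, the two lower bounds on $a=128M/(l\nu)$ prove (b).

**Part (c).** A reliable ellipsoidal procedure answers only when $\mathcal E\subseteq\{\|p'\|_\infty\le2\}$. Write such a nonempty ellipsoid as $p_0+Q\mathbb B$, where $Q\succeq0$ and $\mathbb B$ is the unit ball of $\mathcal P$. Its members take the values $p_0(v)\pm\|QZ_v\|_2$ at $v$, so $\|QZ_v\|_2\le2$. Averaging over $v$ gives $\operatorname{Tr}Q^2\le4$. By the arithmetic-geometric mean inequality and $\operatorname{vol}\mathbb B\le(2\pi e/l)^{l/2}$,
$$
\operatorname{vol}\mathcal E\le(8\pi e/l^2)^{l/2}.\tag{18}
$$

Draw $p$ from the Gaussian prior with mean zero and covariance $\iota_0^{-1}I$, where $\iota_0=42^2lD$. In an orthonormal basis, the row vector $S=\sqrt{\iota_0}\,p^\top$ is standard Gaussian and satisfies (6). The coordinates of $Z_v$ are polynomials of degree $r$ in $m\le k$ variables. Lemma 1 therefore gives
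$$
\|p\|_\infty\le7\sqrt{lD/\iota_0}=1/6
$$
with probability at least $1-\beta_2/11$. So, with joint probability at least $1-3\beta_2\ge1/2$, the procedure answers, $p\in\mathcal E$, and (18) holds.

Given the data and the procedure's own randomness, $p$ is Gaussian with precision $\iota_0I+\mathcal I$. Since $\operatorname{Tr}\mathcal I\le l\iota$, its density is at most $((\iota_0+\iota)/(2\pi))^{l/2}$. Multiplying by (18) gives
$$
\frac12\le\Big(\frac{4e(\iota_0+\iota)}{l^2}\Big)^{l/2},
$$
so $\iota_0+\iota\ge l^2/(8e)$. By part (b), $\iota_0$ is at most a universal multiple of $\iota$. This proves (c), after decreasing $c_0$.

**Part (d).** First, $T\ge l$. Otherwise a nonzero $p$ vanishes at all sampled points, and a large multiple of it generates the same data law as $p=0$, contradicting reliability.

Let the true polynomial be $0$. Consider $p'(\bar x)=2\bar x_1^r$, for which no controller is safe. At every sampled point, $p'^2\le4s^{2r}\le\sigma^2$. The residual of this model is nonzero only in the last coordinate. Its square has mean at most $\sigma^2+4s^{2r}$ and variance at most $6\sigma^4$.

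Suppose $\varepsilon\ge8s^{2r}$. By Chebyshev's inequality, $p'$ violates one of the $T$ conformity constraints with probability at most
$$
\frac{24T\sigma^4}{N\varepsilon^2}=\frac{24\beta_2}{n(n+1)}\le1.2\,\beta_2 .
$$
The procedure then abstains with probability at least $1-1.2\beta_2>\beta_2$, a contradiction. Hence $\varepsilon<8s^{2r}$, that is,
$$
N>\frac{Tn(n+1)\nu^2}{64\beta_2}.
$$
Multiplying by $T$ and using $T\ge l$ proves (d). ∎
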